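\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Filtering error and feedback capacity]{Filtering error and feedback
capacity under Gaussian noise with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relation between filtering error and mutual information when
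the observation noise is a scalar, continuous, purely nondeterministic
Gaussian process with stationary increments. We find the sharp inequality
that replaces Duncan's identity. It holds for all signals of finite energy,
with or without feedback, and it determines the feedback capacity of the
continuous-time channel for every such noise. When the memory kernel is
nonnegative and convex, the capacity $C$ at power $P$ is the root of
$2CH(C)^2=P$, where $H$ is the spectral factor of the noise. This covers
fractional Brownian motion with Hurst index at most $1/2$. We give a
necessary and sufficient condition for this formula, and we apply it to the
value of observing the drift in a market with memory. In discrete time we
obtain a closed formula for spectral densities that are operator monotone in
$\cos\omega$ or in $-\cos\omega$. These include fractional Gaussian noise of
every Hurst index.
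\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Let $(V(t))_{t\in\mathbf{R}}$ be a real, centered, continuous Gaussian
process with stationary increments and $V(0)=0$. We assume that it is purely
nondeterministic. Its formal derivative then has a spectral density
$S(\omega)=|H(i\omega)|^2$, where the \textit{spectral factor} $H$ is an
outer function on the right half-plane. Brownian motion corresponds to
$H=1$. The two-parameter process
\begin{equation}\label{eq:1.1}
V(t)=W(t)-\int_0^t\left(\int_{-\infty}^{s}pe^{-(p+q)(s-u)}dW(u)\right)ds
\qquad(q>0,\ p>-q)
\end{equation}
of Anh and Inoue \cite{AI} corresponds to $H(s)=(s+q)/(s+p+q)$. Fractional
Brownian motion with Hurst index $h$ corresponds to a multiple of
$s^{1/2-h}$.

Inoue, Nakano and Anh \cite{INA} found Kalman--Bucy-type equations for linear
systems observed in the noise \eqref{eq:1.1}, and used them for investment
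with a hidden drift. Their equations give the filtering error of one system
at a time. In white noise there is also a law that holds for all signals at
once. Let a signal $X(\cdot)$ carrying a message $M$ be observed through
\begin{equation}\label{eq:1.2}
Y(t)=\int_0^tX(u)du+V(t)\qquad(0\le t\le T).
\end{equation}
Write $\widehat X(t)=\E[X(t)|\cF^Y(t)]$ for the filter, and put
\begin{equation}\label{eq:1.3}
\cD=\frac1T\int_0^T\E[(X(t)-\widehat X(t))^2]dt,\qquad
\cI=\frac1T\,I(M;Y),
\end{equation}
where $I$ denotes mutual information. If $V(\cdot)$ is a Brownian motion,
then $\cD=2\cI$. This is the identity of Duncan \cite{Du}, extended by
Kadota et al.~\cite{KZZ} to signals that depend on past observations.

We determine what becomes of this law when the noise has memory. The answer
also gives the \textit{feedback capacity} $C(P)$. This is the largest rate of
reliable communication through \eqref{eq:1.2} for a sender who has mean power
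$P$ and sees the past of $Y(\cdot)$. For a finite set $Z$ in the right
half-plane that is invariant under conjugation, put
\begin{equation}\label{eq:1.4}
R(Z)=\sum_{z\in Z}z,\qquad
E(Z)=\sum_{z,w\in Z}\overline{H(z)}\,(K^{-1})_{zw}\,H(w),\qquad
K_{zw}=\frac1{z+\bar w}.
\end{equation}
Here $R(Z)$ is the total instability of the noiseless linear system with
modes $e^{zt}$, $z\in Z$. The output of that system can be tracked with
asymptotic error $E(Z)$. We show (Theorem \ref{thm:3.1}) that, for every noise
as above,
\begin{equation}\label{eq:1.5}
C(P)=\sup\{R(Z):E(Z)<P\}.
\end{equation}
Moreover, for every $T$, every signal of finite energy with $\cD\le P$ has
$\cI\le C(P)$. Thus no signal, however nonlinear, conveys more information
for a given filtering error than finite-dimensional linear systems do.

For a large class of noises one mode is enough. Suppose that
\begin{equation}\label{eq:1.6}
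H(s)=h_0+\int_0^\infty(1-e^{-st})k(t)dt,\qquad h_0\ge0,
\end{equation}
where the \textit{memory kernel} $k$ is nonnegative and convex. Then
(Theorem \ref{thm:3.6})
\begin{equation}\label{eq:1.7}
\cD\ge2\,\cI\,H(\cI)^2,\qquad 2\,C(P)\,H(C(P))^2=P .
\end{equation}
The class contains \eqref{eq:1.1} with $p\ge0$, the AR$(\infty)$-type noises
of \cite{AI} with completely monotone coefficient, and fractional Brownian
motion with $h\le1/2$. For general noise, Theorem \ref{thm:3.5} decides
exactly when one mode is optimal. Theorem \ref{thm:5.1} is a discrete-time
version of the capacity formula, for spectral densities that are operator
monotone in $\pm\cos\omega$. It applies to fractional Gaussian noise of every
Hurst index and to every mixture of first-order autoregressions with
nonnegative coefficients.

The feedback capacity problem goes back to Schalkwijk and Kailath \cite{SK}
and Butman \cite{Bu}, whose codes have one mode. In discrete time, Cover and
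Pombra \cite{CP} expressed the capacity as a limit of finite-dimensional
problems, and Elia \cite{El} related achievable rates to unstable modes. Kim
\cite{Ki} obtained a spectral variational formula, optimality conditions, and
a closed formula for ARMA$(1,1)$ noise. For rational spectra, Sabag et
al.~\cite{SKH} reduced the problem to a finite convex program. Codes with
several modes and their optimality are studied in Su et al.~\cite{SHS2} and
Fay and Sabag \cite{FS}. Su, Xu and Han \cite{SXH} proved that the
independent input in Kim's formula can be dropped under the Paley--Wiener
condition. In continuous time, Ihara \cite{Ih} gives an account of the
classical theory, and Su, Han and Shamai \cite{SHS1} found the capacity for
the noise \eqref{eq:1.1}. Apart from cases in which feedback does not help,
we know of no other continuous-time noise whose capacity had been found. With
the same exception, we know of no earlier closed formula for a nonrational
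spectrum, in continuous or discrete time.

Several ideas below come from this work. The codes in Proposition
\ref{prop:2.2} are of the type in \cite{SK,Bu,El}. The second formula in
Theorem \ref{thm:3.1} and the condition in Theorem \ref{thm:3.5} are
continuous-time counterparts of Kim's variational formula and optimality
conditions. Approximation by inner functions, as in Lemma \ref{lem:3.4}, is
used in discrete time in \cite{SXH}. Our proofs do not rely on these papers,
and they involve no sampling of the channel.

Section \ref{sec:2} describes the noise and the signals produced by linear
systems. Section \ref{sec:3} contains the main results. Section \ref{sec:4}
treats the financial application, and Section \ref{sec:5} treats discrete
time.

\section{Noise process and linear systems}\label{sec:2}

We write $\cH^2$ and $\cH^\infty$ for the Hardy spaces of
$\mathbf{C}_+=\{\re s>0\}$, restricted to functions that are real on
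$(0,\infty)$. Standard facts about them are taken from Garnett \cite{Ga}. We
put $d\ell=d\omega/2\pi$. Integrals with respect to $\ell$ are over
$\mathbf{R}$, with analytic functions evaluated at $s=i\omega$. The norm of
$\cH^2$ is given by $\|F\|^2=\int|F|^2d\ell$, so that
$F(r)=\langle F,1/(s+r)\rangle$ for $r>0$. The Laplace transform of $f$ is
denoted by $\widetilde f$.

The spectral factor $H$ is outer and positive on $(0,\infty)$, and
$H/(1+s)\in\cH^2$. Let $m$ be the function that vanishes on $(-\infty,0)$ and
satisfies $\widetilde m=H/s$. We realize the noise as
\begin{equation}\label{eq:2.1}
V(t)=\int_{\mathbf{R}}\{m(t-u)-m(-u)\}dW(u),
\end{equation}
where $(W(t))_{t\in\mathbf{R}}$ is a Brownian motion with $W(0)=0$.

A \textit{message} is a random element $M$ independent of $W(\cdot)$. Let
$\cG(t)$ be the augmentation of $\sigma(M,W(u):u\le t)$. A \textit{signal} on
$[0,T]$ is a $\cG$-progressive process with $\E\int_0^TX(t)^2dt<\infty$. In
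the usual filtering problem $X(\cdot)$ is independent of the noise and
$M=X(\cdot)$. A \textit{code} of power $P$ is a signal such that $M$ is
uniform on a finite set, $X(t)$ is a function of $M$ and $(Y(u))_{u\le t}$,
and $\E\int_0^TX(t)^2dt\le PT$. Its rate is the natural logarithm of the
number of messages, divided by $T$. The capacity $C(P)$ is the supremum of the
rates at which $M$ can be recovered from $Y(\cdot)$ with error probability
tending to $0$ as $T\to\infty$.

We use the following consequence of the innovation theorem and Girsanov's
formula (Liptser and Shiryayev \cite[Chapters 7 and 16]{LS}). Let
$N(t)=W(t)+\int_0^ta(u)du$, where $a(\cdot)$ is a signal. For a
$\sigma$-field $\cA\subset\cG(0)$, put
$a^{\cA}(t)=\E[a(t)|\cA\vee\cF^N(t)]$. Then
\begin{equation}\label{eq:2.2}
I(M;N\,|\,\cA)=\frac12\,\E\int_0^T
\{a^{\cA\vee\sigma(M)}(t)-a^{\cA}(t)\}^2dt .
\end{equation}

Let $\cK$ be the space of real smooth functions with compact support in
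$(0,\infty)$. For $\gamma\in\cK$, the variance of $\int\gamma(t-u)dV(u)$ is
$\|\widetilde\gamma H\|^2$.

\begin{lem}\label{lem:2.1}
The functions $\widetilde\gamma H$, $\gamma\in\cK$, are dense in $\cH^2$.
\end{lem}

\begin{proof}
Since $H/(1+s)$ is outer, the functions $e^{-as}H/(1+s)$, $a\ge0$, span a
dense subspace by the Beurling--Lax theorem. Each of them is a limit of
functions $\widetilde\gamma H$. To see this, convolve
$e^{-(t-a)}1_{\{t>a\}}$ with an approximate identity from $\cK$, cut off the
tail smoothly, and use dominated convergence.
\end{proof}

A \textit{mode set} is a nonempty finite set $Z\subset\mathbf{C}_+$ that is
invariant under conjugation. The matrix $K$ in \eqref{eq:1.4} is the Gram
matrix of the reproducing kernels at $Z$, whence
\begin{equation}\label{eq:2.3}
E(Z)=\min\{\|B\|^2:B\in\cH^2,\ H+B=0\text{ on }Z\}.
\end{equation}
In particular, $E(\{r\})=2rH(r)^2$ for $r>0$. For
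$z=\varepsilon+i\omega$ with $\omega\ne0$,
\begin{equation}\label{eq:2.4}
E(\{z,\bar z\})\le\frac{4\varepsilon|H(z)|^2}{1-\varepsilon/|z|}.
\end{equation}
The \textit{linear system} with modes $Z$ has the output
$x(t)=\sum_{z\in Z}\theta_ze^{zt}$. Its initial state $\theta$ ranges over
the $|Z|$-dimensional real space defined by
$\theta_{\bar z}=\overline{\theta_z}$.

\begin{prop}\label{prop:2.2}
Let $Z$ be a mode set.
\begin{enumerate}
\item If $M=\theta$ is a nondegenerate Gaussian vector and $X=x$, then
$\liminf\cI\ge R(Z)$ and $\limsup\cD\le E(Z)$ as $T\to\infty$.
\item For $P>0$, we have $C(P)\ge R(Z)\min\{1,P/E(Z)\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\delta>0$. The exponentials $e^{-zt}$, $z\in Z$, are linearly
independent. So there are complex test functions $\gamma_z$ on $(0,\infty)$
with $\gamma_{\bar z}=\overline{\gamma_z}$ and
$\widetilde\gamma_z(w)=\delta_{zw}$ for $z,w\in Z$. By Lemma \ref{lem:2.1} and
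\eqref{eq:2.3}, after a small correction by the $\gamma_z$, there is
$\gamma\in\cK$ such that
\[
\widetilde\gamma=1\ \text{ on }Z,\qquad
\|\widetilde\gamma H\|^2<E(Z)+\delta .
\]
Let $(0,L)$ contain the supports of all these functions, and put
$Y_0(t)=\int_0^tx(u)du+V(t)$. Define $\check x(t)=0$ for $t<L$ and
\[
\check x(t)=\int\gamma(t-u)dY_0(u)=x(t)+\int\gamma(t-u)dV(u)\qquad(t\ge L).
\]
For $t\ge L$ the error of $\check x(t)$ has variance less than $E(Z)+\delta$.
Also, for $T\ge L$,
\begin{equation}\label{eq:2.5}
\int\gamma_z(T-u)dY_0(u)=\theta_ze^{zT}+N_z\qquad(z\in Z),
\end{equation}
where $(N_z)$ is a nondegenerate Gaussian vector whose law does not depend
on $T$. The map $\theta\mapsto(\theta_ze^{zT})$ has determinant $e^{R(Z)T}$.
Comparing differential entropies, we get $I(\theta;Y_0)\ge R(Z)T-O(1)$. This
proves (1).

For (2), let the real coordinates of each $\theta_z$ range over a grid in
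$[0,1]$ with spacing $Te^{-T\re z}$. This gives $e^{R(Z)T-o(T)}$ messages.
Send $X=x-\check x$. Then $Y=Y_0-\int_0^{\cdot}\check x(u)du$. This is a
linear Volterra equation from which sender and receiver recover $Y_0$
causally. The energy is at most $(E(Z)+\delta)T+O(1)$, and by \eqref{eq:2.5}
the error probability tends to $0$. Finally, use this code during a fraction
$\tau<\min\{1,P/(E(Z)+\delta)\}$ of the time and send nothing afterwards.
\end{proof}

\section{Error and information}\label{sec:3}

\subsection{General result}\label{sec:3.1}

A \textit{pair} $(\gamma,u)$ consists of $\gamma\in\cK$ and an even measurable
function $u:\mathbf{R}\to[0,\infty)$. We put
$v=|1-\widetilde\gamma|^2+u$ and
\[
R(\gamma,u)=\frac12\int\log v\,d\ell,\qquad
E(\gamma,u)=\int(|\widetilde\gamma|^2+u)S\,d\ell .
\]
Both are well defined, possibly $+\infty$. Indeed, $\widetilde\gamma$ is
entire and rapidly decreasing on the imaginary axis, so
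$\log|1-\widetilde\gamma|$ is integrable there.

\begin{thm}\label{thm:3.1}
Let $V(\cdot)$ be as in Section $\ref{sec:2}$, and let $P>0$. Then
\begin{equation}\label{eq:3.1}
C(P)=\sup\{R(Z):E(Z)<P\}=\sup\{R(\gamma,u):E(\gamma,u)<P\},
\end{equation}
where the value $+\infty$ is allowed. For every $T>0$, every signal with
$\cD\le P$ satisfies $\cI\le C(P)$. This bound is the best possible one that
is independent of $T$, even for Gaussian signals independent of the noise.
\end{thm}

The proof uses three lemmas. The first reduces an arbitrary signal to two
deterministic functions, with no loss at the ends of the time interval.

\begin{lem}\label{lem:3.2}
For every signal there are $B\in\cH^2$ and an even function $U\ge0$ with
\begin{equation}\label{eq:3.2}
\|B\|^2+\int U\,d\ell=\cD
\end{equation}
such that, for every $\Phi\in\cH^\infty$ with $\Phi H-1\in\cH^2$,
\begin{equation}\label{eq:3.3}
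2\cI\le\|\Phi(H+B)-1\|^2+\int|\Phi|^2U\,d\ell .
\end{equation}
\end{lem}

\begin{proof}
Put $\Delta=X-\widehat X$ and
\[
\xi(\omega)=\frac1{\sqrt T}\int_0^Te^{-i\omega t}\Delta(t)dt,\qquad
\zeta(\omega)=\frac1{\sqrt T}\int_0^Te^{-i\omega t}dW(t).
\]
Define $B(i\omega)=\E[\xi\bar\zeta]$ and $U=\E|\xi-B\zeta|^2$. Since
$\E|\zeta|^2=1$, we have $\E|\xi|^2=|B|^2+U$, and Plancherel's theorem gives
\eqref{eq:3.2}. The projection of $\Delta(t)$ on the Wiener integrals over
$[0,T]$ has the form $\int_0^tg(t,u)dW(u)$, because $\Delta$ is adapted.
Hence $B$ is the Laplace transform of
\[
b(\tau)=\frac1T\int_\tau^Tg(t,t-\tau)dt\qquad(0\le\tau\le T),
\]
and $B\in\cH^2$.

Write $\Phi H-1=\widetilde f$ with $f\in L^2(0,\infty)$. Let $A_\Phi$ be the
operator on $L^2(0,\infty)$ that multiplies Laplace transforms by $\Phi$. It
is causal, so it acts on each $L^2(0,t)$. It is injective there. Indeed,
$H/(1+s)$ is bounded on $\re s\ge1$ and so also defines a causal operator on
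$L^2(0,t)$. The product of the two operators has the multiplier
$(1+\widetilde f)/(1+s)$. It is therefore the composition of an invertible
Volterra operator with convolution by $e^{-t}$, which is injective.

Let $\cW=\sigma(W(u):u\le0)$, and let $V_-$ be the $\cW$-measurable part of
the integral \eqref{eq:2.1}. Then $V(t)-V_-(t)=\int_0^tm(t-u)dW(u)$, and
$A_\Phi m$ has the transform $(1+\widetilde f)/s$. Thus
$N=A_\Phi(Y-V_-)$ satisfies
\[
N(t)=W(t)+\int_0^ta(u)du,\qquad
a(t)=(A_\Phi X)(t)+\int_0^tf(t-u)dW(u).
\]
By injectivity, $\cW\vee\cF^N(t)=\cW\vee\cF^Y(t)$ up to null sets. In
particular, $A_\Phi\widehat X$ is adapted to this filtration. Since $M$ is
independent of $\cW$, it follows from \eqref{eq:2.2} that
\[
2I(M;Y)\le2I(M;N|\cW)\le\E\int_0^T(a-a^{\cW})^2dt
\le\E\int_0^T(a-A_\Phi\widehat X)^2dt .
\]
The process $a-A_\Phi\widehat X$ is the restriction to $[0,T]$ of
\[
A_\Phi(1_{[0,T]}\Delta)(t)+\int_0^{t\wedge T}f(t-u)dW(u)\qquad(t\ge0).
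\]
The Fourier transform of this process is
$\sqrt T\{\Phi\xi+(\Phi H-1)\zeta\}$. We enlarge the range of integration to
$(0,\infty)$ and apply Plancherel's theorem. Since $\xi-B\zeta$ is orthogonal
to $\zeta$, the result is \eqref{eq:3.3}.
\end{proof}

Suppose that, for a pair $(\gamma,u)$, the function $v$ is bounded away from
$0$ and $\log v$ is integrable. Then we put
\begin{equation}\label{eq:3.4}
G(s)=\exp\int\frac{\log v(\omega)}{s-i\omega}\,d\ell,\qquad
\Theta=\frac{1-\widetilde\gamma}{G}.
\end{equation}
The function $G$ is outer, and $1/G\in\cH^\infty$. On the imaginary axis,
$|G|^2=v$ and $1-|\Theta|^2=u/v$. Hence $|\Theta|\le1$ in $\mathbf{C}_+$. By
dominated convergence, $s(1-\Theta(s))\to2R(\gamma,u)$ as $s\to+\infty$. The
Poisson formula for the nonnegative function $\re(1-\Theta)$ then gives
\begin{equation}\label{eq:3.5}
\int\{|1-\Theta|^2+1-|\Theta|^2\}d\ell
=2\int\re(1-\Theta)\,d\ell=2R(\gamma,u).
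\end{equation}
In particular, $1-\Theta\in\cH^2$.

\begin{lem}\label{lem:3.3}
If a signal has $\cD<P$, then $\cI\le\sup\{R(\gamma,u):E(\gamma,u)<P\}$.
\end{lem}

\begin{proof}
Suppose first that $\{S<c\}$ has infinite measure for every $c>0$. Take
$\gamma=0$, and let $u$ be the indicator of a symmetric subset of $\{S<c\}$
of $\ell$-measure $P/(2c)$. Letting $c\downarrow0$, we see that the supremum
is infinite. So we may fix $c>0$ such that $\{S<c\}$ has finite measure.

Let $B$ and $U$ be as in Lemma \ref{lem:3.2}, and let $\delta>0$. By Lemma
\ref{lem:2.1}, choose $\gamma\in\cK$ with
$\|B+\widetilde\gamma H\|\le\delta$. Let $A$ be the union of $\{S<c\}$ and a
symmetric compact interval outside which $|1-\widetilde\gamma|^2\ge1/2$. Then
$\int_A(1+S)d\ell<\infty$. Define $u$ by
\[
uS=U+\delta^{-1}|B+\widetilde\gamma H|^2+c'(1+S)1_A,
\]
where $c'>0$ is so small that the last term has integral at most $\delta$.
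By \eqref{eq:3.2}, $E(\gamma,u)<P$ for small $\delta$. Both $v$ and $vS$ are
bounded away from $0$.

If $R(\gamma,u)=\infty$, there is nothing more to prove. Otherwise define $G$
and $\Theta$ by \eqref{eq:3.4}, and put $\Phi=1/(GH)$. This function is outer
with $|\Phi|^2=1/(vS)$, so it is bounded. Also
$\Phi H-1=\Theta-1+\widetilde\gamma/G\in\cH^2$. We have
\[
\Phi(H+B)-1=(\Theta-1)+\Phi(B+\widetilde\gamma H).
\]
Using $|x+y|^2\le(1+\delta)(|x|^2+\delta^{-1}|y|^2)$ in \eqref{eq:3.3}, and
then \eqref{eq:3.5}, we obtain
\[
2\cI\le(1+\delta)\int\left\{|1-\Theta|^2+\frac uv\right\}d\ell
=2(1+\delta)R(\gamma,u).
\]
Since $\delta$ is arbitrarily small, the lemma follows.
\end{proof}

\begin{lem}\label{lem:3.4}
If $E(\gamma,u)<P$ and $R(\gamma,u)>r\ge0$, then there is a mode set $Z$ with
$E(Z)<P$ and $R(Z)>r$.
\end{lem}

\begin{proof}
By monotone convergence we may assume that $u$ is bounded and has compact
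support. After adding a small constant to $u$ on a large interval, we may
also assume that $v$ is bounded away from $0$. Write $R=R(\gamma,u)$.

The function $\log v$ is the sum of a Schwartz function and a bounded
function with compact support. So the function $G$ in \eqref{eq:3.4} is
bounded. For large $|s|$, the function $\Theta$ is continuous up to the
imaginary axis, has modulus $1$ there, and satisfies
$\Theta(s)=1-2R/s+O(|s|^{-2})$. The function $F=(1+\Theta)/(1-\Theta)$ has
nonnegative real part, and this real part vanishes on the axis for large
$|\omega|$. The Herglotz representation of $F$ is therefore
\[
F(s)=\frac sR+\int\frac{\nu(d\omega)}{s-i\omega},
\]
with a finite symmetric measure $\nu$ carried by a compact interval.

Choose finitely supported symmetric measures $\nu_n$ on this interval that
converge weakly to $\nu$. Let $F_n$ be the corresponding functions, and put
$\Theta_n=(F_n-1)/(F_n+1)$. Each $\Theta_n$ is a real rational inner function
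with $\Theta_n(s)=1-2R/s+O(|s|^{-2})$. Hence it has the form
$\prod_j(s-z_j)/(s+\bar z_j)$ with $\sum_jz_j=R$. Moreover,
\[
\Theta_n-\Theta=\frac{2(F_n-F)}{(F_n+1)(F+1)}.
\]
It follows that the functions $(1+s)^2(\Theta_n-\Theta)$ are bounded in
$\cH^\infty$ and tend to $0$ pointwise in $\mathbf{C}_+$. So their boundary
values tend to $0$ in the weak$^*$ topology of $L^\infty$.

Put
\[
B_n=(\Theta_nG-1)H=(\Theta_n-\Theta)GH-\widetilde\gamma H\in\cH^2.
\]
Then $H+B_n$ vanishes at the zeros of $\Theta_n$. On the axis,
\[
|\Theta_nG-1|^2=v+1-2\re(\Theta_nG),\qquad
|\widetilde\gamma|^2+u=v+1-2\re(\Theta G).
\]
Since $GS/(1+i\omega)^2$ is integrable, we get
\[
\|B_n\|^2-E(\gamma,u)=2\re\int(\Theta-\Theta_n)GS\,d\ell\longrightarrow0 .
\]
Fix $n$ with $\|B_n\|^2<P$. If $\Theta_n$ has multiple zeros, separate them by
a symmetric perturbation of size $\eta$. This changes $\Theta_n$ by
$O(\eta)/(1+|s|)$, and so it changes $B_n$ by $O(\eta)$ in $\cH^2$. By
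\eqref{eq:2.3}, the resulting zeros form the required mode set when $\eta$ is
small.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{thm:3.1}$]
Denote the two suprema in \eqref{eq:3.1} by $C_1$ and $C_2$. We have $C_2>0$,
as one sees with $\gamma=0$ and a small $u$. Lemma \ref{lem:3.4} and
Proposition \ref{prop:2.2}(2) give $C_2\le C_1\le C(P)$.

Let a signal have $\cD\le P$, and extend it by $0$ to $[0,(1+\delta)T]$. This
does not decrease the mutual information, and it makes the mean error less
than $P$. By Lemma \ref{lem:3.3}, $\cI\le(1+\delta)C_2$, whence $\cI\le C_2$.
A code of power $P$ has $\cD\le P$, so Fano's inequality gives
$C(P)\le C_2$. The last assertion follows from Proposition \ref{prop:2.2}(1).
\end{proof}

\subsection{Systems with one mode}\label{sec:3.2}

For $r>0$, we put
\[
\Theta_r(s)=\frac{s-r}{s+r},\qquad B_r(s)=-\frac{2rH(r)}{s+r},\qquad
G_r(s)=\frac{(s+r)H(s)-2rH(r)}{s-r}.
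\]
Then $H+B_r=\Theta_rG_r$ and $\|B_r\|^2=2rH(r)^2$. Also
$G_r(r)=H(r)+2rH'(r)$, so the derivative of $r\mapsto2rH(r)^2$ is
$2H(r)G_r(r)$.

\begin{thm}\label{thm:3.5}
Let $R>0$, $P=2RH(R)^2$ and $\lambda=H(R)G_R(R)$. Then $C(P)\ge R$. Equality
holds if and only if
\begin{equation}\label{eq:3.6}
|G_R(s)|^2\ge\lambda>0\qquad(s\in\mathbf{C}_+).
\end{equation}
In that case every signal satisfies
\begin{equation}\label{eq:3.7}
\cD\ge P+2\lambda(\cI-R).
\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{prop:2.2}(2) with $Z=\{R\}$ gives $C(P)\ge R$.

Assume \eqref{eq:3.6}, and put $\Phi=1/G_R$. Then $\lambda|\Phi|^2\le1$ and
$\Phi H-1=\Theta_R-1-\Phi B_R\in\cH^2$. Write the function $B$ of Lemma
\ref{lem:3.2} as $B_R+Q$. Then $\Phi(H+B)-1=-2R/(s+R)+\Phi Q$. The
reproducing property and the equality $\lambda\Phi(R)=H(R)$ give
\begin{align*}
\lambda\|\Phi(H+B)-1\|^2&=2\lambda R-4RH(R)Q(R)+\lambda\|\Phi Q\|^2,\\
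\|B\|^2&=P-4RH(R)Q(R)+\|Q\|^2.
\end{align*}
Hence \eqref{eq:3.2} and \eqref{eq:3.3} yield
$2\lambda\cI\le2\lambda R+\cD-P$, which is \eqref{eq:3.7}. Fano's inequality
now gives $C(P)\le R$.

Conversely, assume that $C(P)=R$. By Proposition \ref{prop:2.2}(2),
\begin{equation}\label{eq:3.8}
E(Z)\ge PR(Z)/R\qquad\text{whenever }R(Z)\ge R.
\end{equation}
Here the case $R(Z)=R$ follows by continuity. Taking $Z=\{r\}$ with $r>R$, we
get $H'(R)\ge0$. Thus $\lambda\ge H(R)^2>0$.

Let $E_r(Z')$ denote the minimum \eqref{eq:2.3} with $G_r$ in place of $H$.
For $Q\in\cH^2$, the functions $B_r$ and $\Theta_rQ$ are orthogonal, and
$H+B_r+\Theta_rQ=\Theta_r(G_r+Q)$. Therefore
\begin{equation}\label{eq:3.9}
E(\{r\}\cup Z')\le2rH(r)^2+E_r(Z')\qquad(r\notin Z').
\end{equation}
If $G_R(z)=0$, then $z\ne R$, and \eqref{eq:3.9} with $r=R$ and
$Z'=\{z,\bar z\}$ contradicts \eqref{eq:3.8}. So $G_R$ has no zeros.

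Next let $z=\varepsilon+i\omega$ with $\omega\ne0$ fixed. Take
$r=R-2\varepsilon$ and $Z'=\{z,\bar z\}$. As $\varepsilon\downarrow0$, it
follows from \eqref{eq:3.8}, \eqref{eq:3.9} and the estimate \eqref{eq:2.4}
for $G_r$ that
\[
4\varepsilon|G_r(z)|^2(1+o(1))\ge P-2rH(r)^2=4\varepsilon\lambda(1+o(1)).
\]
Since $H(z)=O(\varepsilon^{-1/2})$, we have
$G_r(z)-G_R(z)=O(\varepsilon^{1/2})$. Thus
\begin{equation}\label{eq:3.10}
\liminf_{\varepsilon\downarrow0}|G_R(\varepsilon+i\omega)|^2\ge\lambda .
\end{equation}
The choice $r=R-\varepsilon$, $Z'=\{\varepsilon\}$ gives the same for
$\omega=0$.

It remains to show that $G_R$ is outer, for then \eqref{eq:3.10} implies
\eqref{eq:3.6}. The function $G_R/(1+s)$ belongs to $\cH^2$ and has no zeros.
If it had a nonzero singular measure on the axis, then $G_R$ would tend to $0$
at almost every point with respect to that measure. This is excluded by
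\eqref{eq:3.10}. Finally, $H=\Theta_RG_R-B_R$ shows that
$|H(i\omega)|\ge\sqrt\lambda/2$ for almost all large $|\omega|$. Since $H$ is
outer, $H(s)$ stays away from $0$ as $s\to+\infty$, and so does $G_R(s)$.
This excludes a factor $e^{-as}$ with $a>0$.
\end{proof}

Convexity of the memory kernel implies \eqref{eq:3.6} for all $R$ at once.

\begin{thm}\label{thm:3.6}
Suppose that the spectral factor has the form $(\ref{eq:1.6})$, where $k$ is
nonnegative and convex on $(0,\infty)$ and
$\int_0^\infty(t\wedge1)k(t)dt<\infty$. Then:
\begin{enumerate}
\item for every $T>0$, every signal has $\cI<\infty$, and
$\cD\ge2\,\cI\,H(\cI)^2$ if $\cI>0$;
\item for $R>0$ and $X(t)=\theta e^{Rt}$, with $M=\theta$ standard normal, we
have $\cI\to R$ and $\cD\to2RH(R)^2$ as $T\to\infty$;
\item for $P>0$, the capacity $C(P)$ is the unique positive root $C$ of
$2CH(C)^2=P$.
\end{enumerate}
\end{thm}

\begin{proof}
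We claim that, for every $R>0$,
\begin{equation}\label{eq:3.11}
\re G_R(s)\ge H(R)+RH'(R)=\tfrac12\{H(R)+G_R(R)\}\qquad(s\in\mathbf{C}_+).
\end{equation}
This inequality is linear in $H$, and it is an equality for constant $H$. The
kernel $k$ is a positive mixture of the functions $(a-t)_+$, $a>0$. So it is
enough to take $k(t)=(a-t)_+$ and $h_0=0$.

In this case $G_R$ is bounded, and it suffices to prove \eqref{eq:3.11} on the
axis. Put
\[
w(u)=\int_0^\infty te^{-Rt}k(t+u)dt\qquad(u\ge0).
\]
The second divided difference of $s\mapsto e^{-s\tau}$ at $R,R,s$ is
$\int_0^\tau te^{-Rt}e^{-s(\tau-t)}dt$. Hence
\[
H(s)=H(R)+(s-R)H'(R)-(s-R)^2\widetilde w(s).
\]
Substituting this in the definition of $G_R$, we obtain
\[
G_R(s)=H(R)+(s+R)H'(R)+(R^2-s^2)\widetilde w(s),
\]
so that
\[
\re G_R(i\omega)=H(R)+RH'(R)
+(R^2+\omega^2)\int_0^\infty w(u)\cos\omega u\,du .
\]
The function $w$ is nonnegative and convex, with compact support. By
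P\'olya's criterion its cosine transform is nonnegative. This proves
\eqref{eq:3.11}.

Since $H(R)>0$ and $H'(R)\ge0$, we have $G_R(R)>0$. So \eqref{eq:3.11} and
the inequality between arithmetic and geometric means give \eqref{eq:3.6}.
Thus \eqref{eq:3.7} holds for every $R>0$. It shows that $\cI$ is finite, and
the choice $R=\cI$ gives (1). The function $R\mapsto2RH(R)^2$ increases
strictly from $0$ to $\infty$. Therefore (2) follows from (1) and Proposition
\ref{prop:2.2}(1), and (3) follows from Theorem \ref{thm:3.5}.
\end{proof}

\begin{ex}
For the noise \eqref{eq:1.1} with $p\ge0$, we have $k(t)=pe^{-(p+q)t}$. Hence
\[
\cD\ge2\,\cI\left(\frac{\cI+q}{\cI+p+q}\right)^2,
\]
and Theorem \ref{thm:3.6}(3) recovers the cubic equation of \cite{SHS1}. The
extremal signal is the state of the linear system of \cite{INA} with the
state noise switched off. If $p<0$, then $|H|\ge1$. Lemma \ref{lem:3.2} with
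$\Phi=1/H$ gives $\cD\ge2\cI$, and \eqref{eq:2.4} with $\omega\to\infty$ shows
that $C(P)=P/2$.

The AR$(\infty)$-type noises of \cite{AI} have $H=1/(1+\widetilde a)$ with a
completely monotone coefficient $a$. The reciprocal of a Stieltjes function
is a complete Bernstein function \cite[Chapter 7]{SSV}. So $H$ has the form
\eqref{eq:1.6} with completely monotone $k$, and Theorem \ref{thm:3.6}
applies.
\end{ex}

\begin{ex}
Let $V(\cdot)$ be fractional Brownian motion with $\E[V(t)^2]=|t|^{2h}$. Then
$H(s)^2=\Gamma(2h+1)\sin(\pi h)\,s^{1-2h}$. For $h<1/2$, the kernel $k(t)$ is
a positive multiple of $t^{h-3/2}$. Hence
\[
C(P)=\left(\frac{P}{2\,\Gamma(2h+1)\sin\pi h}\right)^{1/(2-2h)}
\qquad(0<h\le1/2).
\]
For $h>1/2$ we have $S(\omega)\to0$ as $|\omega|\to\infty$, and \eqref{eq:3.1}
gives $C(P)=\infty$.
\end{ex}

\begin{rem}
Monotonicity of the spectral density does not imply \eqref{eq:1.7}. For
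$H(s)=s^2/(s+1)^2$, the density $S$ increases with $|\omega|$. However,
$G_R(0)^2=4H(R)^2$ and $\lambda=H(R)^2\{1+4/(1+R)\}$. So \eqref{eq:3.6} fails
for $R<1/3$, and several modes are then strictly better than one.
\end{rem}

\section{Application to finance}\label{sec:4}

Suppose that $H=1-\widetilde k$ with $k\in L^2(0,\infty)$, as is the case for
\eqref{eq:1.1}. Then
\[
V(t)=W(t)-\int_0^t\alpha(u)du,\qquad
\alpha(t)=\int_{-\infty}^tk(t-u)dW(u).
\]
Consider a market with zero interest rate and one stock, whose price $\Pi$
satisfies
\[
d\Pi(t)=\Pi(t)\{X(t)dt+dV(t)\}=\Pi(t)dY(t).
\]
The drift $X(\cdot)$ may be any signal. In \cite{INA} it is a Gaussian process
independent of $V(\cdot)$, and the investor observes only the price. We bound
the cost of this restriction for all drifts.

One investor observes the price. A second investor also knows $M$. If the
drift is independent of the noise, we take $M=X(\cdot)$, so that he knows the
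drift. Each investor holds a fraction $\pi(t)$ of his wealth in the stock,
where $\pi(\cdot)$ is progressive for his own filtration and
$\E\int_0^T\pi(t)^2dt<\infty$. Let $gT$ be the difference between their
maximal expected logarithmic utilities at time $T$.

\begin{thm}\label{thm:4.1}
If $\cD\le P$ with $P>0$, then $g\le C(P)$. If $k$ is nonnegative and convex
with $\int_0^\infty k(t)dt\le1$, then
\[
2g\,\{1-\widetilde k(g)\}^2\le\cD
\le\frac1T\int_0^T\operatorname{Var}X(t)\,dt .
\]
For the drift $\theta e^{Rt}$ of Theorem $\ref{thm:3.6}(2)$, the first
inequality becomes an equality in the limit $T\to\infty$.
\end{thm}

\begin{proof}
Put $a=X-\alpha$, so that $Y=W+\int_0^{\cdot}a(u)du$. The expected
logarithmic return of $\pi(\cdot)$ is $\E\int_0^T(\pi a-\pi^2/2)dt$. For the
filtration $\cA\vee\cF^Y(t)$, its maximum is
$\frac12\E\int_0^T(a^{\cA})^2dt$. Take $\cA=\sigma(M)$ and then $\cA$ trivial,
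and subtract. By \eqref{eq:2.2} we obtain $g=\cI$, which is an instance of the
identity of Ankirchner et al.~\cite{ADI}. The assertions now follow from
Theorems \ref{thm:3.1} and \ref{thm:3.6}, the latter with
$h_0=1-\int_0^\infty k(t)dt$.
\end{proof}

\section{Discrete time}\label{sec:5}

In this section the channel is $Y_t=X_t+N_t$, $t=1,\dots,n$, with the noise
$N_t=\sum_{j\ge0}c_jW_{t-j}$. The $W_t$ are independent standard normal
variables. The function $H(z)=\sum_jc_jz^j$ is outer in the Hardy space $H^2$
of the unit disc, with $c_0>0$, and $S(\omega)=|H(e^{i\omega})|^2$. The input
$X_t$ is a function of $M,Y_1,\dots,Y_{t-1}$, and $\sum_t\E[X_t^2]\le nP$. The
capacity $C(P)$ is defined as before. Norms and integrals now refer to the
normalized measure $\ell$ on the unit circle.

By Loewner's theorem, a real function $f$ on $(-1,1)$ is \textit{operator
monotone} if and only if it extends analytically to the upper half-plane with
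$\im f\ge0$. This holds if and only if
\begin{equation}\label{eq:5.1}
f(y)=f(0)+\int_{[-1,1]}\frac{y}{1-ry}\,\mu(dr)
\end{equation}
for a finite positive measure $\mu$ (Donoghue \cite{Do}).

\begin{thm}\label{thm:5.1}
Suppose that $S(\omega)=f(\sigma\cos\omega)$, where $\sigma\in\{1,-1\}$ and
$f$ is positive and operator monotone on $(-1,1)$. Then, for $P>0$, we have
$C(P)=-\log x$, where $x$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:5.2}
(x^{-2}-1)\,H(-\sigma x)^2=P.
\end{equation}
\end{thm}

\begin{proof}
We first find the form of $H$, by an argument familiar from Wiener--Hopf
factorization (cf.~Rogers \cite{Ro}). Let $\sigma=1$. Since
$0\le\im\log f\le\pi$ in the upper half-plane,
\[
\log f(y)=\log f(0)+\int_{|u|\ge1}\left(\frac1{u-y}-\frac1u\right)\eta(u)du,
\qquad0\le\eta\le1 .
\]
The substitution $u=(r+r^{-1})/2$ turns this into
\[
\log S(\omega)=\mathrm{const}+2\re L(e^{i\omega}),\qquad
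L(z)=\int_{-1}^1\frac{z}{1-rz}\,\eta\Big(\frac{r+r^{-1}}2\Big)dr .
\]
For $\im z>0$ we have
\[
0\le\im L(z)\le\int_{\mathbf{R}}\frac{\im z}{|1-rz|^2}\,dr=\pi .
\]
So $e^L$ is outer, $H=c_0e^L$, and $H$ has the form \eqref{eq:5.1}.

Multiplying inputs and outputs by $(-1)^t$ preserves the capacity, replaces
$H(z)$ by $H(-z)$, and changes the sign of $\sigma$. We may therefore assume
that $\sigma=-1$ and
\[
H(z)=c_0-\int_{[-1,1]}\frac{z}{1-rz}\,\mu(dr).
\]
Then $H$ is positive and nonincreasing on $(0,1)$, so \eqref{eq:5.2} has a
unique root $x$. Put
\begin{gather*}
\Theta(z)=\frac{x-z}{1-xz},\qquad
B_*(z)=-\frac{(1-x^2)H(x)}{x}\cdot\frac{z}{1-xz},\\
G(z)=H(x)+x\int\frac{1-xz}{1-rz}\cdot\frac{\mu(dr)}{1-rx}.
\end{gather*}
Direct calculation gives $H+B_*=\Theta G/x$, $\|B_*\|^2=P$ and $G(0)=c_0$.
The map $z\mapsto(1-xz)/(1-rz)$ is a real M\"obius map or a constant. Hence,
for $|z|<1$,
\[
\re\frac{1-xz}{1-rz}\ge\min\left\{\frac{1-x}{1-r},\frac{1+x}{1+r}\right\}
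\ge\frac{1-x^2}{2(1-rx)}.
\]
Thus $\re G\ge\{H(x)+G(x)\}/2$, and $|G|^2\ge H(x)G(x)>0$. With $\Phi=x/G$
and $\lambda=H(x)G(x)/x^2$, we have $\lambda|\Phi|^2\le1$.

Now consider any code. On the unit circle, put
\[
\xi=n^{-1/2}\sum_{t=1}^nX_tz^t,\quad\zeta=n^{-1/2}\sum_{t=1}^nW_tz^t,\quad
B=\E[\xi\bar\zeta],\quad U=\E|\xi-B\zeta|^2 .
\]
Since $X_t$ is independent of $W_u$ for $u\ge t$, the function $B$ is a
polynomial with $B(0)=0$. Also $\|B\|^2+\int U\,d\ell\le P$.

Let $J_t$ be the coefficient of $z^t$ in $\sqrt n\,\Phi\,(\xi+H\zeta)$, and
let $\cW=\sigma(W_u:u\le0)$. Given $\cW$, the vector $(J_1,\dots,J_n)$ is an
invertible triangular affine image of $(Y_1,\dots,Y_n)$. Given $\cW$, $M$ and
$J_1,\dots,J_{t-1}$, the variable $J_t$ is normal with standard deviation
$\Phi(0)c_0=x$. The Gaussian bound on entropy and Parseval's identity give
\[
\frac1nI(M;Y)\le\frac1nI(M;Y|\cW)\le\frac12\log\frac{\kappa}{x^2},\qquad
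\kappa=\|\Phi(H+B)\|^2+\int|\Phi|^2U\,d\ell .
\]
Write $B=B_*+Q$, so that $Q(0)=0$ and $\Phi(H+B)=\Theta+\Phi Q$. We have
$\Theta=x-(1-x^2)z/(1-xz)$, and $\langle F,z/(1-xz)\rangle=F(x)/x$ when
$F(0)=0$. Hence
\[
\lambda\langle\Phi Q,\Theta\rangle
=-\frac{(1-x^2)H(x)Q(x)}{x^2}=\langle Q,B_*\rangle .
\]
Therefore
\[
\lambda(\kappa-1)\le2\langle Q,B_*\rangle+\|Q\|^2+\int U\,d\ell
=\|B\|^2+\int U\,d\ell-P\le0 .
\]
So $I(M;Y)\le-n\log x$, and Fano's inequality gives $C(P)\le-\log x$.

For the reverse inequality, let $\delta>0$. Since $H$ is outer and
$B_*(x)=-H(x)$, there is a real polynomial $\gamma(z)=\sum_{j\ge1}\gamma_jz^j$
with $\gamma(x)=1$ and $\|\gamma H\|^2<P+\delta$. Let $\theta$ range over a
grid in $[0,1]$ with spacing $nx^n$, and put $Y^0_t=\theta x^{-t}+N_t$. Send
$X_t=\theta x^{-t}$ for $t\le\deg\gamma$, and afterwards send
\[
X_t=\theta x^{-t}-\sum_j\gamma_jY^0_{t-j}=-\sum_j\gamma_jN_{t-j}.
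\]
Sender and receiver recover $Y^0$ recursively. The value $Y^0_n$ determines
$\theta$ with error probability tending to $0$. The rate tends to $-\log x$,
and the energy is at most $(P+\delta)n+O(1)$. Using this code for a fraction
of the time, as in Proposition \ref{prop:2.2}, and letting
$\delta\downarrow0$, we complete the proof.
\end{proof}

\begin{ex}
The spectral density of ARMA$(1,1)$ noise is a M\"obius function of
$y=\cos\omega$, and \eqref{eq:5.2} reduces to the formula of \cite{Ki}. For
$0\le r<1$, the density $(1-r^2)/(1+r^2-2ry)$ is operator monotone. So the
theorem holds with $\sigma=1$ whenever
$\E[N_0N_t]=\int_{[0,1)}r^{|t|}\rho(dr)$ for a nonzero finite positive measure
$\rho$. For fractionally differenced noise, $H(z)=(1-z)^{-d}$ with
$0<|d|<1/2$, it holds with $\sigma=\operatorname{sgn}d$. Then \eqref{eq:5.2}
reads
\[
1-x^2=Px^2(1+\sigma x)^{2d}.
\]
\end{ex}

\begin{ex}
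Fractional Gaussian noise with Hurst index $h$ has a spectral density
proportional to $(1-y)\sum_{j\in\mathbf{Z}}|\omega+2\pi j|^{-1-2h}$, where
$y=\cos\omega$. Up to positive constants, $|t|^{-1-2h}$ equals
\[
\int_0^\infty\frac{a^{-2h}}{a^2+t^2}\,da\quad(h<\tfrac12),\qquad
\int_0^\infty a^{-2h}\left(\frac1{t^2}-\frac1{a^2+t^2}\right)da
\quad(h>\tfrac12).
\]
Moreover,
\[
(1-y)\sum_{j\in\mathbf{Z}}\frac1{a^2+(\omega+2\pi j)^2}
=\frac{\sinh a}{2a}\cdot\frac{1-y}{\cosh a-y}=:\varphi_a(y),
\]
and the left-hand side equals $1/2$ for $a=0$. Both $\varphi_a(-y)$ and
$1/2-\varphi_a(y)$ are operator monotone in $y$. Hence Theorem \ref{thm:5.1}
gives the feedback capacity of fractional Gaussian noise for every
$h\in(0,1)$, with $\sigma=-1$ for $h\le1/2$ and $\sigma=1$ for $h>1/2$. In
terms of the spectral density, the equation for $x=e^{-C(P)}$ is
\[
P=(x^{-2}-1)\exp\left\{\frac1{2\pi}\int_{-\pi}^{\pi}
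\frac{(1-x^2)\log S(\omega)}{1+2\sigma x\cos\omega+x^2}\,d\omega\right\}.
\]
\end{ex}

\end{document}
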